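# A Computational Threshold for Single-Trajectory Alignment with an Exact Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Reward Optimisation (DRO) aligns a language model from logs with one response and one reward per prompt, by fitting a value function alongside the policy. Its loss is minimised by the optimal KL-regularised policy whenever the logs have full support. We ask whether this policy can be found in polynomial time when it is log-linear and the optimal value function is given exactly. Let $\tau$ be the regularisation strength and $C$ a feature coverage constant. Suppose that the unknown behaviour policy is within a factor of two of the reference policy, and within $\Delta$ of it in $\chi^2$ divergence. If $\Delta\le\tau/(16C)$, a simple algorithm with sampling access to the policy class learns the optimal policy in polynomial time. A larger absolute constant times $\tau/C$ is already intractable, for $C\ge4$ and $\tau$ polynomially small. Assuming that learning parity with noise is hard, no polynomial-time learner then improves non-negligibly on the reference policy, although a constant improvement is available. The same instances are solved from polynomially many samples by the global minimiser of the DRO loss, and in polynomial time from two responses per prompt.

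## 1 Introduction

User feedback usually arrives as single trajectories: a prompt, one response and a rating. With two responses to the same prompt, the partition function of the optimal policy cancels from the reward difference, as in direct preference optimisation (Rafailov et al., 2023). With one response it does not. Richemond et al. (2024) therefore proposed Direct Reward Optimisation (DRO), which represents the log-partition function by a learned value function.

Two results support DRO. Its loss has the optimal policy and value as its unique global minimiser, provided that the behaviour and reference policies have the same support. Moreover, the error of the minimising policy is controlled by the error of the value function. Together these suggest that a good value function can stand in for the second response. Both results, however, concern global minimisers of a non-convex loss.

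We determine how far this picture extends to efficient algorithms. We remove value error altogether by handing the learner the exact optimal value function, and we take the policy class to be log-linear. A difficulty remains because the policy carries a normaliser of its own. This normaliser can be a pseudorandom function of the prompt, and a very small bias in the logs can then use it to conceal the reward.

Our contributions are as follows, in the notation of the abstract:

- We give a polynomial-time algorithm for $\Delta\le\tau/(16C)$ (Theorem 1).
- We prove a lower bound at $\Delta=2^{26}\tau/C$, for every $C\ge4$ and polynomially small $\tau$, assuming that learning parity with noise is hard (Theorem 2). It holds for every loss and architecture, and locates the threshold up to an absolute constant.
- We show that this threshold is purely computational, and that it disappears with two responses per prompt (Proposition 1).
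- We make the lower bound unconditional for statistical-query learners (Proposition 2). At mismatch $\tau^{1-\alpha}$, for any fixed $\alpha\in(0,1)$, we extend Theorem 2 to token sequences, and to noise-free rewards of finite precision (Theorem 3).

## 2 Background

**Single-trajectory setting.** The learner observes $n$ independent triplets $(x,y,R)$. The prompt is $x\sim\rho$, the response is $y\sim\mu(\cdot|x)$ for an unknown behaviour policy $\mu$, and the feedback $R\in[0,1]$ has conditional mean $r(x,y)$. The objective is

$$J(\pi)=\mathbb E_{x\sim\rho}\big[\mathbb E_{y\sim\pi(\cdot|x)}r(x,y)-\tau\,\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))\big].$$

Its maximiser is $\pi^*=\pi_{\rm ref}\,e^{(r-V^*)/\tau}$, where $V^*(x)=\tau\log\mathbb E_{\pi_{\rm ref}}e^{r/\tau}$. The DRO loss is

$$\mathcal L(\pi,V)=\tfrac12\,\mathbb E\Big(R-V(x)-\tau\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}\Big)^2 .$$

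**Log-linear policies.** Let $\Theta\ni0$ be a closed convex subset of the unit ball of $\mathbb R^d$. Let the features satisfy $\|\phi(x,y)\|\le1$ and $\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}\phi(x,y)=0$. Define

$$\pi_\theta=\pi_{\rm ref}\,e^{(\theta^\top\phi-A_\theta)/\tau},\qquad A_\theta(x)=\tau\log\mathbb E_{\pi_{\rm ref}}e^{\theta^\top\phi/\tau}.$$

We make three assumptions.

- **(R) Realisability.** We have $\pi^*=\pi_{\theta_*}$ for some $\theta_*\in\Theta$, and $V^*$ is known. Thus $r=V^*+\theta_*^\top\phi-A_{\theta_*}$.
- **(C) Feature coverage.** For all $x$ and $\theta\in\Theta$, $\ \mathrm{Cov}_{\pi_\theta(\cdot|x)}(\phi)\preceq C\,\mathrm{Cov}_{\pi_{\rm ref}(\cdot|x)}(\phi)$.
- **(M) Mismatch.** We have $\frac12\le\mu/\pi_{\rm ref}\le2$, and $\chi^2(\mu(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))\le\Delta$ for all $x$.

The *regret* of $\pi$ is $J(\pi^*)-J(\pi)$. Its *gain* is its expected reward minus that of $\pi_{\rm ref}$, which equals $\mathbb E_{\rho,\pi}[\theta_*^\top\phi]$. Since $J(\pi^*)=\mathbb EV^*$ and the KL penalty is non-negative,

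$$\mathrm{Regret}(\pi)\ge\mathbb E A_{\theta_*}(x)-\mathrm{Gain}(\pi),\tag{1}$$

with equality at $\pi_{\rm ref}$.

**Computation.** A learner reads the data and then answers prompts. Its policy need not be log-linear. It can evaluate $\phi$ and $V^*$, project onto $\Theta$, and sample from any $\pi_\theta$. In our hard instances these operations can be implemented in polynomial time, with sampling accurate to any inverse-polynomial error. Real arithmetic uses polynomially many bits, and we omit its exponentially small errors.

**Learning parity with noise (LPN).** For $s,x\in\mathbb F_2^k$, write $\omega_s(x)=(-1)^{\langle s,x\rangle}$. An LPN sample is a pair $(x,b)$ with $x$ uniform, $b\in\{\pm1\}$ and $\mathbb E[b|x]=\omega_s(x)/2$. The LPN assumption (Blum et al., 1993) says that, for uniform $s$, no polynomial-time algorithm distinguishes such samples from uniform pairs with non-negligible advantage. *Negligible* means smaller than every inverse polynomial in $k$.

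## 3 The threshold

### 3.1 Below the threshold

Write $\sigma_x(v)^2=\mathrm{Var}_{\pi_{\rm ref}(\cdot|x)}(v^\top\phi)$ and $\|v\|_\Sigma^2=\mathbb E_\rho\,\sigma_x(v)^2$.

**Lemma 1.** *Under (R) and (C), every $\theta\in\Theta$ satisfies*

$$|A_\theta(x)-A_{\theta_*}(x)|\le\sqrt{C/\tau}\;\sigma_x(\theta-\theta_*),\qquad \mathrm{Regret}(\pi_\theta)\le\frac{C}{2\tau}\|\theta-\theta_*\|_\Sigma^2 .$$

*Proof.* We have $\nabla A_\theta=\mathbb E_{\pi_\theta}\phi$, $\nabla A_0=0$ and $\nabla^2A_\theta=\mathrm{Cov}_{\pi_\theta}(\phi)/\tau$. Put $H=\int_0^1\nabla^2A_{z\theta}\,dz$, so that $\nabla A_\theta=H\theta$. By Cauchy–Schwarz and (C),

$$(v^\top\nabla A_\theta)^2\le(v^\top Hv)(\theta^\top\nabla A_\theta)\le(C/\tau)\,\sigma_x(v)^2 .$$

This holds throughout $\Theta$, and integrating from $\theta_*$ to $\theta$ gives the first claim. The regret is

$$\tau\,\mathbb E\,\mathrm{KL}(\pi_\theta\|\pi^*)=\mathbb E\big[A_{\theta_*}-A_\theta-(\theta_*-\theta)^\top\nabla A_\theta\big],$$

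so Taylor's theorem gives the second. ∎

The DRO gradient multiplies the residual by the score $\tau\nabla\log\pi_\theta=\phi-\nabla A_\theta$. Algorithm 1 freezes this score at $\theta=0$.

> **Algorithm 1: DRO with the reference score**
>
> Set $\theta_1=0$. For $i=1,\dots,n$:
>
> 1. Draw $z$ uniformly from $[0,1]$, and draw $y'\sim\pi_{z\theta_i}(\cdot|x_i)$.
> 2. Set $g_i=\big(V^*(x_i)+\theta_i^\top\phi(x_i,y_i)-\theta_i^\top\phi(x_i,y')-R_i\big)\,\phi(x_i,y_i)$.
> 3. Let $\theta_{i+1}$ be the projection of $\theta_i-g_i/(3\sqrt n)$ onto $\Theta$.
>
> Output $\pi_{\bar\theta}$, where $\bar\theta=\frac1n\sum_{i=1}^n\theta_i$.

No feedback is needed for the auxiliary response $y'$.

**Theorem 1.** *Assume (R), (C) and (M) with $\Delta\le\tau/(16C)$. Then Algorithm 1 has expected regret at most $6C/(\tau\sqrt n)$.*

*Proof.* The term $\theta_i^\top\phi(x_i,y')$ has conditional mean $\int_0^1\theta_i^\top\nabla A_{z\theta_i}\,dz=A_{\theta_i}(x_i)$. Condition on $\theta_i$ and $x_i=x$, and put

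$$u=(\theta_i-\theta_*)^\top\phi,\qquad D=A_{\theta_i}(x)-A_{\theta_*}(x),\qquad \sigma=\sigma_x(\theta_i-\theta_*).$$

By (M), $\mathbb E_\mu u^2\ge\sigma^2/2$. Since $\mathbb E_{\pi_{\rm ref}}u=0$, Cauchy–Schwarz gives $|\mathbb E_\mu u|\le\sqrt\Delta\,\sigma$. Lemma 1 then yields

$$\mathbb E\big[g_i^\top(\theta_i-\theta_*)\big]=\mathbb E_\mu u^2-D\,\mathbb E_\mu u\ge\big(\tfrac12-\sqrt{C\Delta/\tau}\big)\sigma^2\ge\sigma^2/4 .$$

As $\|g_i\|\le3$, telescoping $\|\theta_i-\theta_*\|^2$ gives $\sum_i g_i^\top(\theta_i-\theta_*)\le3\sqrt n$. By convexity, $\mathbb E\|\bar\theta-\theta_*\|_\Sigma^2\le12/\sqrt n$. Lemma 1 concludes the proof. ∎

The condition on $\Delta$ can be dropped if the learner has more information or more time.

**Proposition 1.** *Assume (R), (C) and (M), with any $\Delta$.*

*(a) Expected regret $6C/(\tau\sqrt n)$ is attainable in polynomial time given any one of the following: two independent rated responses per prompt; the reference value $V^{\rm ref}(x)=\mathbb E_{\pi_{\rm ref}}r$; or the map $x\mapsto\mathbb E_{\mu(\cdot|x)}\phi$.*

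*(b) With single trajectories, any $\eta$-approximate minimiser over $\Theta$ of the empirical average loss $\hat{\mathcal L}(\pi_\theta,V^*)$ has expected regret $O\big(\frac C\tau(\eta+\sqrt{d\log(3n)/n})\big)$.*

These are standard least-squares arguments, given in Appendix A.1.

### 3.2 Masking the reward

The proof of Theorem 1 breaks down when the normaliser, multiplied by the bias of the logs, is as large as the linear signal. We now arrange for the two to cancel.

A *parity family* has prompts uniform on $\mathbb F_2^k$, features with $\|\phi\|\le1/4$, and known vectors $a_1,\dots,a_d\in\mathbb F_2^k$. We require that $\Theta$ contain the unit vectors $\pm c(s)$, where

$$c(s)=d^{-1/2}\big(\omega_s(a_1),\dots,\omega_s(a_d)\big).$$

We also require the following, for known constants $\bar A\in[0,1/4]$ and $\lambda\in(0,1/32]$.

- **(F1)** The map $y\mapsto-y$ preserves $\pi_{\rm ref}(\cdot|x)$, and $\phi(x,-y)=-\phi(x,y)$.
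- **(F2)** For all $s$ and $x$, $\ |A_{\pm c(s)}(x)-\bar A-\lambda\omega_s(x)|\le2^{-k}$.
- **(F3)** There is a set $G=-G$ of responses on which $\|\phi\|_\infty\le\lambda/(4\sqrt d)$, with $\pi_{\rm ref}(G|x)\ge1-2^{-k}$. The conditional law $\pi_{\rm ref}(\cdot|x,G)$ can be sampled efficiently.

The family has one instance for each $s\in\mathbb F_2^k$ and $t\in\{\pm1\}$. Set $\theta_*=t\,c(s)$ and $h=\theta_*^\top\phi/\lambda$, and define

$$r=\tfrac34+\theta_*^\top\phi-A_{\theta_*},\qquad R\sim\mathrm{Bernoulli}(r),\qquad \mu=\pi_{\rm ref}\cdot\big(1+\omega_s(x)\,h\,\mathbf 1_G\big).\tag{2}$$

Since $0\le A_{\theta_*}\le1/4$, we have $r\in[1/4,1]$. Assumption (R) holds with $V^*\equiv3/4$. By (F1), $\mu$ is a policy. On $G$ we have $|h|\le1/4$, so (M) holds with

$$\Delta=\max_{x,s}\ \mathbb E_{\pi_{\rm ref}(\cdot|x)}[h^2\mathbf 1_G].\tag{3}$$

**Lemma 2.** *Suppose that a learner using $n$ triplets has expected gain $\Gamma\ge n2^{-k}$ on a uniformly random instance of a parity family. Then LPN samples can be distinguished from uniform pairs with advantage at least $(\Gamma-n2^{-k})^2/2$. The distinguisher runs the learner twice, with expected polynomial overhead.*

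*Proof.* **The cancellation.** Let $\bar r=3/4-\bar A\in[1/2,3/4]$. Under the null law $P_0$, the prompt is uniform, $y\sim\pi_{\rm ref}(\cdot|x,G)$, and $R\sim\mathrm{Bernoulli}(\bar r)$ independently.

Abbreviate $\omega=\omega_s(x)$. Let $\tilde P$ be the law in which $x$ is uniform, $y\sim\mu(\cdot|x,G)$, and $R$ is Bernoulli with mean $\bar r+\lambda(h-\omega)$. Since $\mu(G|x)=\pi_{\rm ref}(G|x)$, conditions (F2) and (F3) place $\tilde P$ within total variation $2\cdot2^{-k}$ of the true law.

Put $\kappa=1/\bar r$ if $R=1$, and $\kappa=-1/(1-\bar r)$ if $R=0$. Then $|\kappa|\le4$. Using $\omega^2=1$,

$$\frac{d\tilde P}{dP_0}=(1+\omega h)\big(1+\kappa\lambda(h-\omega)\big)=1+\omega\,\big[h+\kappa\lambda(h^2-1)\big].\tag{4}$$

The term $\kappa\lambda h$, which would correlate the feedback with the features, has cancelled. Every remaining non-constant term carries the parity $\omega$.

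**Removing the secret from the coefficients.** Write $h=t\sum_iw_i\,\omega_s(a_i)$, where $w_i=\phi_i/(\lambda\sqrt d)$. On $G$ we have $|w_i|\le1/(4d)$. Draw a random shift $a$ and a random function $\gamma$ of $(x,y,R)$ as follows, with $i,j$ independent and uniform in $[d]$:

| Probability | $a$ | $\gamma$ |
|---|---|---|
| $1/2$ | $a_i$ | $2d\,t\,w_i$ |
| $1/4$ | $a_i+a_j$ | $4d^2\kappa\lambda\,w_iw_j$ |
| $1/4$ | $0$ | $-4\kappa\lambda$ |

In each case $|\gamma|\le1/2$, and $(a,\gamma)$ does not depend on $s$. Since $\omega_s$ is a character, Equation (4) becomes

$$\frac{d\tilde P}{dP_0}=1+\mathbb E_{(a,\gamma)}\big[\gamma\,\omega_s(x+a)\big].\tag{5}$$

**The simulator.** Given $t$, draw $(a,\gamma)$ and a challenge sample $(x',b)$. Set $x=x'+a$ and draw $(y,R)\sim P_0(\cdot|x)$. Accept with probability $\frac12+\gamma b$, and otherwise repeat.

For LPN samples, Equation (5) shows that $(x,y,R)$ is accepted with probability $\frac12\,d\tilde P/dP_0$. The output therefore has law $\tilde P$. For uniform pairs, the acceptance probability is $\frac12$ and the output has law $P_0$, whatever $t$ is. In both cases the expected number of rounds is two.

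**The test.** Choose $t$ uniformly and train the learner on $n$ simulated triplets. Ask it for a response $y$ to a fresh prompt $x$, and set $Z=t\,\phi(x,y)$. Repeat independently, with a fresh sign, to obtain $Z'$. Output 1 with probability $(1+\langle Z,Z'\rangle)/2$.

For uniform pairs, the learner's view is independent of $t$. Hence $\mathbb EZ=0$, and we output 1 with probability $1/2$.

For LPN samples, $Z$ and $Z'$ are independent given $s$, with a common mean $m_s$. Hence

$$\mathbb E\langle Z,Z'\rangle=\mathbb E\|m_s\|^2\ge\big(\mathbb E\langle m_s,c(s)\rangle\big)^2 .$$

Here $\mathbb E\langle m_s,c(s)\rangle$ is the expected gain of the learner trained on $\tilde P$. Gains lie in $[-1/4,1/4]$, so it is at least $\Gamma-n2^{-k}$. ∎

### 3.3 Above the threshold

By Equation (3), the mismatch needed for masking is the variance of the linear signal divided by $\lambda^2$. To match Theorem 1, we need that variance to be $O(\tau/C)$ while $\lambda$ stays constant. We must also keep (C), and the policies must remain easy to sample.

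We achieve this with a strongly log-concave reference policy. Its potential has a shallow bump at each codeword $\pm c(s)$, with sign $\omega_s(x)$. The reference policy almost never visits these bumps. The policy $\pi_{\pm c(s)}$ concentrates on one of them, so its normaliser records that bump's sign.

**Lemma 3.** *Let $C\ge4$ and $k\ge1$. There is a dimension $d\in[16k^2,64k^2)$ such that, for every $\tau\le2^{-23}C^{-3}d^{-2}$, there is a parity family with responses in $\mathbb R^d$ that satisfies (C), satisfies (M) with $\Delta=2^{26}\tau/C$, and has $A_{\theta_*}\ge0.06$ everywhere. Each $\pi_\theta$ can be sampled to total variation $\eta$ in time polynomial in $k$, $1/\tau$ and $1/\eta$.*

The construction is in Appendix A.2. It gives our main result.

**Theorem 2.** *Assume LPN. Fix $C\ge4$, and let $d$ and $\tau$ be as in Lemma 3, with $1/\tau$ polynomial in $k$. There are instances with binary feedback and $V^*\equiv3/4$ that satisfy (R), (C) and (M) with*

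$$\Delta=2^{26}\,\tau/C,$$

*such that, on a uniformly random instance, the expected gain of every polynomial-time learner is at most negligible. Its expected regret is therefore at least $0.06$ minus a negligible quantity.*

*Proof.* Take the family of Lemma 3, and suppose that a polynomial-time learner has non-negligible expected gain. Replace its sampling calls by the sampler of Lemma 3, with a sufficiently small inverse-polynomial $\eta$. The gain remains non-negligible. Lemma 2 then contradicts LPN, since stopping each rejection loop after $k$ rounds changes the advantage negligibly. The regret bound follows from Equation (1). ∎

**Remarks.**

- Here the value error is zero and $\mu$ has the same support as $\pi_{\rm ref}$. The guarantees of Richemond et al. (2024) therefore apply in their strongest form. Nevertheless, Proposition 1(b) and Theorem 2 show that minimising the empirical DRO loss over $\Theta$, to a suitable inverse-polynomial accuracy, is LPN-hard.
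- The choice of value function matters. Either $V^*$ or $V^{\rm ref}$ suffices statistically, but only $V^{\rm ref}$ guarantees an efficient algorithm. In our instances $V^*$ is constant, whereas $V^{\rm ref}$ equals $\bar r-\lambda\omega_s(x)$ up to $2^{-k}$.

## 4 Variants of the lower bound

**An unconditional bound.** A statistical query (Kearns, 1998) asks for the mean of a function $f(x,y,R)\in[-1,1]$, up to an adversarial error called the tolerance. Such queries can implement gradient descent on the population DRO loss, for any architecture, when per-example gradients are bounded and their means are known to finite accuracy.

**Proposition 2.** *Consider a parity family with $k\ge5$. Let a learner have unlimited computation, but see the data only through $T$ adaptive queries of tolerance $2^{-k/3}$. For a suitable valid choice of answers, its expected gain on a uniformly random instance is at most $T2^{-k/3}$.*

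*Proof.* Fix $f$ and $t$, and let $\bar f(x)=\mathbb E_{P_0}[\gamma f\,|\,x]$, so that $|\bar f|\le1/2$. By Equation (5),

$$\mathbb E_{\tilde P}f-\mathbb E_{P_0}f=\mathbb E_{(a,\gamma)}\mathbb E_x\big[\bar f(x)\,\omega_s(x+a)\big].$$

By Jensen's inequality and Parseval's identity, the mean square of this difference over $s$ is at most $2^{-k}/4$. It therefore exceeds half the tolerance in absolute value with probability at most $2^{-k/3}$. Replacing $\tilde P$ by the true law costs at most $4\cdot2^{-k}$, which is at most half the tolerance.

Answer $\mathbb E_{P_0}f$ whenever this is valid. Except with probability $T2^{-k/3}$, the run coincides with one that always receives these answers. That run is independent of $t$, so its expected gain is zero. ∎

**Tokens and noise-free rewards.** Theorem 2 uses continuous responses and random feedback. Either feature can be removed at an arbitrarily small cost in the exponent.

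**Theorem 3.** *Assume LPN and fix $\alpha\in(0,1)$. The gain and regret bounds of Theorem 2 hold with $C=4$, $V^*\equiv3/4$, $\Delta=\tau^{1-\alpha}$ and a suitable polynomially bounded $1/\tau$, in each of the following settings.*

*(a) Responses are bit strings, the reference policy is uniform on strings whose blocks pass a checksum, and feedback is binary. All next-token probabilities of every $\pi_\theta$ are computable in polynomial time.*

*(b) Responses lie in $\mathbb R^d$, and the feedback is $r(x,y)$ rounded to $L$ bits, where $L$ is any fixed polynomial in $k$. Here the prompt distribution depends on the instance.*

The proofs are in Appendices B and C.

## 5 Related work

**Regression objectives for alignment.** A\*-PO (Brantley et al., 2025) estimates $V^*$ before fitting the policy. QRPO (Matrenok et al., 2025) transforms rewards so that the partition function is known. Xu et al. (2026) characterise the effect of replacing $V^*$ by the mean reward. Cao et al. (2026) show that, in a class of KL-regularised off-policy updates, consistency requires either importance weights or a baseline equal to $V^*$ at the optimum. Theorem 2 shows that knowing $V^*$ does not by itself make offline learning tractable.

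**Pointwise and pairwise feedback.** Regression on reward differences underlies REBEL (Gao et al., 2024). The closest comparison that we know is by Lee et al. (2026). They show that pointwise regression can fail where pairwise regression succeeds, because of an unmodelled prompt-dependent offset. That separation is statistical and concerns particular estimators. Ours holds in a fully specified reward model and against all efficient learners. To our knowledge, neither this separation nor its threshold was previously known.

**Semiparametric estimation.** Centring features under a known behaviour policy goes back to Robinson (1988), and appears in Krishnamurthy et al. (2018) and in score centring (see Bai et al., 2026). The proof of Theorem 1 follows the pattern of GLMtron (Kakade et al., 2011). Perturbing the propensity and the outcome by a common hidden sign is a classical device for minimax lower bounds (Robins et al., 2009); Hu and Simchi-Levi (2026) give recent sharp bounds. In our construction there is no free outcome nuisance. The sign must be generated by the same parameter that it conceals.

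**Computational lower bounds.** Kane et al. (2022) prove hardness for reinforcement learning with linear optimal values. Golowich et al. (2024) use LPN to separate exploration from prediction. Foster et al. (2025) study the cost of exploration and sampling for log-linear policies. Our instances need no exploration, and all their policies are easy to sample.

The shift in Lemma 2 is the key-dependent-message technique of Applebaum et al. (2009), and Appendix C combines it with a randomised encoding as in Applebaum (2011). Hiding a secret by reweighting samples also appears in Lyubashevsky (2012). Local perturbations of a Gaussian potential are used by Ge et al. (2020).

## 6 Conclusion and limitations

With an exact value function and log-linear policies, single-trajectory alignment is tractable when the logs are within a small constant times $\tau/C$ of the reference policy in $\chi^2$ divergence. Under LPN, it is intractable in the worst case at a larger constant. A second response per prompt removes the obstruction.

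The lower bounds require $\tau$ to be polynomially small relative to the reward range, and they say nothing about fixed $\tau$. We have not optimised the two constants, which are far apart. The constant-factor result uses an engineered reference policy, and Theorem 3 matches only the exponent of $\tau$. Finally, our coverage condition concerns features, and $\pi^*/\mu$ is exponentially large in the hard instances. We leave open whether hardness persists when this ratio is bounded.

## References

- Alon, Goldreich, Håstad and Peralta (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*.
- Applebaum (2011). Key-dependent message security: generic amplification and completeness. *EUROCRYPT*.
- Applebaum, Cash, Peikert and Sahai (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*.
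- Bai, Ye, Zhang, Kumar and Zhang (2026). Regularized score centering. arXiv:2611.21791.
- Blum, Furst, Kearns and Lipton (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.
- Brantley et al. (2025). Accelerating RL for LLM reasoning with optimal advantage regression. arXiv.
- Brascamp and Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*.
- Cao, Yuan and Xie (2026). Anatomy of off-policy policy gradient. arXiv:2610.25725.
- Foster, Mhammedi and Rohatgi (2025). Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.
- Gao et al. (2024). REBEL: reinforcement learning via regressing relative rewards. arXiv:2404.16767.
- Ge, Lee and Lu (2020). Estimating normalizing constants for log-concave distributions. *STOC*.
- Golowich, Moitra and Rohatgi (2024). Exploration is harder than prediction. *FOCS*.
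- Hu and Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Kakade, Kalai, Kanade and Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.
- Kane, Liu, Lovett and Mahajan (2022). Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- Krishnamurthy, Wu and Syrgkanis (2018). Semiparametric contextual bandits. *ICML*.
- Lee et al. (2026). Pointwise or pairwise: when do pairwise losses help reward learning, provably? arXiv:2609.37209.
- Lovász and Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
- Lyubashevsky (2012). Lattice signatures without trapdoors. *EUROCRYPT*.
- Matrenok, Moalla and Gulcehre (2025). Quantile reward policy optimization. arXiv.
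- Rafailov et al. (2023). Direct preference optimization. *NeurIPS*.
- Richemond et al. (2024). Offline regularised reinforcement learning for large language models alignment. arXiv.
- Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Semiparametric minimax rates. *Electronic J. Statistics*.
- Robinson (1988). Root-$N$-consistent semiparametric regression. *Econometrica*.
- Xu, Lu, Yu and Zhao (2026). Approximation of log-partition function in policy mirror descent induces implicit regularization for LLM post-training. arXiv:2602.05933.

# Appendices

## A Mathematical proofs

### A.1 Proof of Proposition 1

Keep the notation $u,D,\sigma$ from the proof of Theorem 1. Assumption (M) gives $\mathrm{Var}_\mu(u)=\min_z\mathbb E_\mu(u-z)^2\ge\sigma^2/2$.

**(a)** Run projected stochastic approximation with step $1/(6\sqrt n)$, using the appropriate direction below. Primes denote the second response.

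- With two responses, take $g=\big(\theta^\top(\phi-\phi')-R+R'\big)(\phi-\phi')$.
- With the reference value, take $g=(V^{\rm ref}+\theta^\top\phi-R)\phi$.
- With $\tilde\phi=\phi-\mathbb E_\mu\phi$, take $g=(\theta^\top\tilde\phi-R)\tilde\phi$.

In each case $\|g\|\le6$. Given $x$, the mean of $g^\top(\theta-\theta_*)$ is respectively $2\mathrm{Var}_\mu(u)$, $\mathbb E_\mu u^2$ and $\mathrm{Var}_\mu(u)$. Each is at least $\sigma^2/2$. Telescoping gives $\mathbb E\|\bar\theta-\theta_*\|_\Sigma^2\le12/\sqrt n$, and Lemma 1 applies.

**(b)** The per-example loss is bounded by $9/2$ and is $6$-Lipschitz in $\theta$. Apply Hoeffding's inequality on a $(1/n)$-net of $\Theta$, of size at most $(3n)^d$. The expected excess population loss is then $\eta+O(\sqrt{d\log(3n)/n})$. The excess loss equals

$$\tfrac12\mathbb E(u-D)^2\ge\tfrac12\mathbb E\,\mathrm{Var}_\mu(u)\ge\tfrac14\|\theta-\theta_*\|_\Sigma^2,$$

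and Lemma 1 applies again. ∎

### A.2 Proof of Lemma 3

**The code.** We use a construction of Alon et al. (1992). Choose $q=2^\ell\in[4k,8k)$, identify $\mathbb F_q$ linearly with $\mathbb F_2^\ell$, and put $P_s(z)=\sum_{j=1}^ks_jz^{j-1}$. Index the $d=q^2$ coordinates by $(z,v)\in\mathbb F_q\times\mathbb F_2^\ell$. Define $a_{(z,v)}$ by $\langle a_{(z,v)},s\rangle=\langle v,P_s(z)\rangle$.

For $s\ne s'$,

$$\langle c(s),c(s')\rangle=\Pr_z[P_s(z)=P_{s'}(z)]\in[0,1/4).$$

The points $\pm c(s)$ are therefore more than distance 1 apart.

We can recover $s$ efficiently from any $y$ with $\|y-c(s)\|\le1/4$. The block indexed by $z$ is one of $q$ orthogonal vectors of squared norm $1/q$. Nearest-vector decoding of a block can fail only if its squared error is at least $1/(2q)$. This happens in at most $q/8$ blocks. Reed–Solomon decoding corrects these errors, since $k\le q/4$.

**The reference policy.** Set

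$$M=C/4,\qquad N=1/(8\tau)\ge2^{26}M^3d^2,\qquad \epsilon=2^{-10},\qquad \delta=1/(8M).$$

Let $\Theta$ be the unit ball, let the responses form the ball $\|y\|\le2$, and let $\phi(x,y)=y/8$.

Define a radial bump $B$, equal to 1 on $\|y\|\le1/8$ and to 0 on $\|y\|\ge1/4$. In between, put $B(y)=1-S(8\|y\|-1)$, where $S(z)=10z^3-15z^4+6z^5$. On $[0,1]$ we have $|S'|\le15/8$ and $|S''|\le6$. Hence $B$ is twice continuously differentiable, with $\|\nabla^2B\|_{\rm op}\le384$.

Let $\psi(z)=\min\{Mz,\max\{z,\ z/2+1/8\}\}$, and define

$$U_x(y)=\int_0^{\|y\|}\psi(z)\,dz-\epsilon\sum_{s}\sum_{t=\pm1}\omega_s(x)\,B\big(y-tc(s)\big),\qquad \pi_{\rm ref}(y|x)\propto e^{-NU_x(y)}.$$

Then $\pi_\theta\propto e^{-N(U_x(y)-\theta^\top y)}$. The function $U_x$ is even, which gives (F1) and centres the features.

The radial term equals $\frac M2\|y\|^2$ for $\|y\|\le\delta$. For $\|y\|\ge1/4$ it equals $\frac12\|y\|^2+b_0$, where $b_0=\int_0^{1/4}(\psi(z)-z)\,dz\in[0,1/64]$.

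The function $U_x-\frac14\|y\|^2$ is convex, as we check on two overlapping open regions. On $\|y\|<3/4$ there are no bumps, and $\psi(z)-z/2$ is non-negative and non-decreasing. On $\|y\|>1/4$ the bumps have disjoint supports, so $\nabla^2U_x\succeq(1-384\epsilon)I\succeq I/2$.

**Sampling.** Decoding $y$ and $-y$ identifies the only bump that can be non-zero at $y$. Thus $U_x$ is computable in polynomial time. Each $\pi_\theta$ is log-concave on a ball, and its potential has a polynomially bounded Lipschitz constant. Such a density can be sampled to total variation $\eta$ in time polynomial in the dimension, the Lipschitz constant and $1/\eta$ (Lovász and Vempala, 2007).

**The normaliser.** For a unit vector $v$ and $j\in\{0,2\}$,

$$\int_{\|z\|>\delta}(v^\top z)^je^{-N\|z\|^2/4}\,dz\le e^{-N\delta^2/8}\,(8\pi/N)^{d/2}(4/N)^{j/2}.\tag{6}$$

Put $\zeta=(4M)^{d/2}e^{-N\delta^2/8}$. Our bound on $N$ gives $\zeta\le e^{-Md}\le1/(10M)$.

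Let $\theta\in\{0,\pm c(s)\}$ and $W(y)=U_x(y)-\theta^\top y$. Within distance $\delta$ of $\theta$,

$$W(y)=W(\theta)+\tfrac m2\|y-\theta\|^2 .$$

For $\theta=0$ we have $m=M$ and $W(\theta)=0$. For $\theta=\pm c(s)$ we have $m=1$ and $W(\theta)=b_0-\frac12-\epsilon\omega_s(x)$.

Strong convexity gives $W(y)\ge W(\theta)+\frac14\|y-\theta\|^2$ everywhere. Equation (6) therefore bounds the tails of both $e^{-NW}$ and its Gaussian approximation, and

$$\int e^{-NW}=e^{-NW(\theta)}\Big(\frac{2\pi}{Nm}\Big)^{d/2}(1+\zeta'),\qquad|\zeta'|\le\zeta.\tag{7}$$

Taking $\tau$ times the logarithm of the ratio of the two cases gives

$$|A_{\pm c(s)}(x)-\bar A-\lambda\omega_s(x)|\le\zeta,\qquad \lambda=\frac\epsilon8,\qquad\bar A=\frac1{16}-\frac{b_0}8+\frac{\tau d}2\log M.$$

Here $\bar A\in[31/512,1/8]$. This proves (F2) and $A_{\theta_*}\ge0.06$.

**Coverage.** The Brascamp–Lieb inequality (1976) implies the following: a density proportional to $e^{-F}$ on a convex set, with $F-\frac\beta2\|y\|^2$ convex, has covariance at most $I/\beta$. Hence $\mathrm{Cov}_{\pi_\theta}(y)\preceq(2/N)I$ for every $\theta$.

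On $\|y\|\le\delta$, Equation (7) shows that $\pi_{\rm ref}$ has the density of $\mathcal N(0,I/(NM))$ divided by $1+\zeta'$. By Equation (6) with $j=2$,

$$\mathrm{Var}_{\pi_{\rm ref}}(v^\top y)\ge\frac1{1+\zeta}\Big(\frac1{NM}-\frac{4\zeta}N\Big)\ge\frac1{2NM}.$$

Thus (C) holds with constant $4M=C$.

**Mismatch.** Let $G=\{\|y\|_\infty\le\epsilon/(4M\sqrt d)\}$. This box lies in the ball of radius $\delta$, and $\|\phi\|_\infty\le\lambda/(4\sqrt d)$ on it. Conditionally on $G$, the coordinates of $y$ are independent truncated Gaussians. Moreover,

$$\pi_{\rm ref}(G^c|x)\le2d\,e^{-N\epsilon^2/(32Md)}+\zeta\le2de^{-2d}+e^{-d}\le2^{-k}.$$

This proves (F3). Finally, $h=\theta_*^\top y/\epsilon$, so Equation (3) gives

$$\Delta\le\frac1{(1-\zeta)\,\epsilon^2NM}\le\frac{16\tau}{\epsilon^2M}=\frac{2^{26}\tau}C .\qquad∎$$

## B A variant with token sequences

We prove Theorem 3(a). Let $k\ge16$ be even, and put

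$$\beta=\tfrac12\log(2k-1),\qquad p=\tanh^k\beta=(1-1/k)^k\in[1/4,1/e].$$

Take an integer $N\ge2^{12}k^3\beta^2$, and set $\tau=1/(4\sqrt2\,Nk\beta)$.

A response is an array in $\{\pm1\}^{N\times k}$, written row by row, in which every row has product 1. The reference policy is uniform on these arrays. Let $Y_j$ be the sum of column $j$.

Index $d=2k$ coordinates by $(j,v)\in[k]\times\{0,1\}$. With $e_\bullet$ denoting standard basis vectors, define

$$a_{(j,v)}=v\,e_j,\qquad\phi(x,y)=\frac1{4N\sqrt k}\sum_jY_j\,e_{(j,x_j)},\qquad\Theta=[-d^{-1/2},d^{-1/2}]^d .$$

Then $\|\phi\|\le1/4$, and (F1) holds because $k$ is even.

**The normaliser.** Put $z_j=\sqrt d\,\theta_{(j,x_j)}\in[-1,1]$, so that $\theta^\top\phi/\tau=\beta\sum_jz_jY_j$. The indicator of a valid row is $(1+\prod_jy_j)/2$. Expanding it gives

$$A_\theta(x)=\tau N\Big[\sum_j\log\cosh\beta z_j+\log\Big(1+\prod_j\tanh\beta z_j\Big)\Big].$$

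For $\theta=\pm c(s)$, the last product is $p\,\omega_s(x)$. Thus (F2) holds exactly, with

$$\lambda=\tau N\operatorname{artanh}p\in\Big[\frac1{16\sqrt2\,k\beta},\frac1{32}\Big].$$

Using $\log\cosh\beta\ge\beta-\log2$ and $\log(1-p)\ge-1/2$, we obtain

$$A_{\theta_*}\ge\frac1{4\sqrt2}\Big(1-\frac{\log2}\beta-\frac1{2k\beta}\Big)\ge0.06 .$$

**Coverage.** Under $\pi_\theta$ the rows are independent. Each row follows a product law conditioned on an event of probability at least $(1-p)/2\ge1/4$. Its covariance is therefore at most $4I$. Under $\pi_{\rm ref}$ its covariance is $I$, so (C) holds with $C=4$. Next-token probabilities follow by tracking the product of the current row.

**Mismatch.** Take $G=\{\max_j|Y_j|\le N\lambda/\sqrt2\}$. By Hoeffding's inequality,

$$\pi_{\rm ref}(G^c)\le2ke^{-N\lambda^2/4}\le2ke^{-2k}\le2^{-k}.$$

We can sample conditionally on $G$ by rejection, so (F3) holds. Equation (3) gives

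$$\Delta\le\frac1{32Nk\lambda^2}\le12\,k^2\log^3(2k)\,\tau .$$

If $N$ is a sufficiently large polynomial in $k$, this is at most $\tau^{1-\alpha}$. Lemma 2 and Equation (1) conclude the proof. ∎

## C A variant with noise-free rewards

We prove Theorem 3(b). The idea is to let the prompt encrypt a nearly continuous offset, which replaces both the parity and the feedback noise.

**Prompts.** Let $Q=2^{L+k}$ and $\mathbb T=Q^{-1}\mathbb Z\cap[-1,1)$, with addition modulo 2.

Encrypt a sign $z$ as $8k$ pairs $(x_l,zb_l)$, where the $(x_l,b_l)$ are LPN samples with secret $s$. Given $s$, majority voting decrypts $z$ with error probability at most $e^{-k}$. The shifted pairs $(x_l+a,zb_l)$ form an encryption of $z\,\omega_s(a)$, and can be produced without knowing $s$.

A *prompt for* $f\in\mathbb T$ is generated as follows. Choose $f_1,\dots,f_d\in\mathbb T$ uniformly subject to $\sum_if_i=f$, and encrypt all their bits. For any prompt $x$, let $F_s(x)\in\mathbb T$ be the result of decrypting with $s$ and summing.

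**Reference policy and reward.** Use Appendix A.2 with $M=1$, replacing $\omega_s(x)$ by $F_s(x)$ in $U_x$. That argument used only that these coefficients lie in $[-1,1]$ and are efficiently computable. Hence (C), the sampler and the bound $A_{\theta_*}\ge0.06$ are unchanged, and

$$|A_{\pm c(s)}-\bar A-\lambda F_s|\le\zeta=2^de^{-N/512}.$$

Take $N$ to be a polynomial in $k$, large enough that $N\ge2^{26}k^2d^2$ and $\zeta\le\lambda/Q$. Define $\theta_*$ and $r$ as in Equation (2).

Let $G=\{\|y\|_\infty\le\epsilon/(4k\sqrt d)\}$. As before, its complement has negligible probability. The law $\pi_G=\pi_{\rm ref}(\cdot|x,G)$ is a product of truncated Gaussians and does not depend on $x$.

Round each $w_i=y_i/(\epsilon\sqrt d)$ towards zero to a multiple $\hat w_i$ of $1/Q$. Put $\hat h=t\sum_i\hat w_i\,\omega_s(a_i)$. On $G$ we have $|\hat h|\le1/(4k)$ and $|\hat h-h|\le d/Q$.

**Behaviour policy.** On $\mathbb T$, define

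$$\nu(e)\propto\exp(-k|e|),\qquad\tilde\nu(f)=\mathbb E_{y\sim\pi_G}\,\nu(f-\hat h(y)).$$

Let $\rho$ be the law of a prompt for $f\sim\tilde\nu$. Set $\mu=\pi_{\rm ref}$ outside $G$, and on $G$ set

$$\mu(y|x)=\pi_{\rm ref}(y|x)\,\frac{\nu(F_s(x)-\hat h(y))}{\tilde\nu(F_s(x))}.$$

The function $\log\nu$ is $k$-Lipschitz on the circle. Hence $X=\nu(f-\hat h)/\nu(f)$ lies in $[e^{-1/4},e^{1/4}]$ and satisfies $|X-1|\le1.2\,k|\hat h|$. It follows that $\mu/\pi_{\rm ref}\in[1/2,2]$, and that

$$\chi^2(\mu\|\pi_{\rm ref})\le\frac{\mathrm{Var}_{\pi_G}X}{(\mathbb E_{\pi_G}X)^2}\le3k^2\,\mathbb E_{\pi_G}\hat h^2\le\frac{3k^2}{\epsilon^2N}\le2^{25}k^2\tau .$$

The third inequality uses that the $\hat w_i$ are independent and symmetric. After enlarging the polynomial $N$, the bound is at most $\tau^{1-\alpha}$.

**The law of the data.** By Bayes' rule, $(x,y)$ has the following law, up to negligible total variation. Draw $y\sim\pi_G$ and $e\sim\nu$ independently, and let $x$ be a prompt for $e+\hat h(y)$.

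Except with negligible probability, decryption succeeds and $|e|\le1/2$, so the sum does not wrap around. In that case,

$$|r(x,y)-(\bar r-\lambda e)|\le\zeta+\lambda d/Q\le\lambda(d+1)/Q .$$

The two numbers have the same $L$-bit rounding unless $e$ is within $(d+1)/Q$ of one of at most $2^L+1$ points. Each atom of $\nu$ has mass $O(k/Q)$, so this has probability $O(kd\,2^{-k})$. We may therefore take the feedback to be the rounding of $\bar r-\lambda e$.

**The simulator.** Given $t$, draw $y$ and $e$ as above. Draw $e_1,\dots,e_d\in\mathbb T$ uniformly subject to $\sum_ie_i=e$. The shares

$$f_i=e_i+t\,\hat w_i\,\omega_s(a_i)$$

are then uniform subject to $\sum_if_i=e+\hat h$.

Each bit of $f_i$, written as a sign, is a known function of $\omega_s(a_i)$. It is thus either a known sign or a known sign times $\omega_s(a_i)$. In both cases it can be encrypted using the challenge samples.

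For LPN samples, the simulator produces the true data up to negligible total variation. For uniform pairs, the prompt is a uniform string, and the whole triplet is independent of $t$. We now apply the test from the proof of Lemma 2, drawing its fresh prompts from the simulator. It turns any non-negligible gain into a non-negligible advantage against LPN. Equation (1) gives the regret bound. ∎
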